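# When Can the Indirect Rate-Distortion Function of a Source with Memory Be Estimated from Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven estimators of the indirect rate-distortion function (iRDF) learn the reduced distortion measure from independent source-observation pairs. We determine when estimation remains possible if the source is an arbitrary stationary ergodic process observed through a memoryless channel. If the law of the observation determines the reduced distortion measure up to an additive function of the observation, then a single estimator, which does not know the channel, is strongly consistent for every ergodic source. Otherwise no estimator is consistent, and no rule learns asymptotically optimal codes, from any fixed number of arbitrarily long paired recordings. The impossibility persists when the channel and the law of the entire observation process are known and the source is a stationary coding of an i.i.d. process. The dichotomy covers nonconstant channels whenever the reproduction alphabet is finite or the output laws are mutually absolutely continuous, provided that no reproduction letter is redundant. In these models, paired data make universal estimation and coding possible exactly when, given the channel, universal coding needs no paired data at all.

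## I. Introduction

In the indirect rate distortion problem of Dobrushin and Tsybakov [1], an encoder sees an observation $X$, while the reproduction $Y$ is judged against a hidden source $S$. The problem reduces to a standard one [2], [3] with distortion measure
$$\bar d(x,y)=E[d(S,y)\mid X=x]. \tag{1}$$
Yu, Sun and Zhang [4] proposed estimating the resulting iRDF from samples of $(S,X)$. Their algorithm, NEIRD, learns (1) by regression and inserts it into a variational formula; see also the survey [5].

The samples in [4] are independent. A remote sensor, however, produces a few long recordings of a source with memory, and the relevant limit is the iRDF of the process. For direct coding, memory is no obstacle, since universal codes attain the rate-distortion function of every finite-alphabet ergodic source [6], [7]. One might expect the same here, because one infinite paired recording determines the joint law of source and observation.

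Earlier work on universality for noisy sources mostly assumes that clean data are unavailable. Universal denoising is possible for known invertible channels [8], [9]. Dembo and Weissman [10] characterized the minimax loss of noisy source codes, and [11] treats denoising with an unknown channel. The obstruction in these settings is that different models can have the same observation law, and paired data remove that obstruction. There are also general impossibility results for ergodic data, concerning regression [12] and discrimination between processes [13]. Van Handel [14] showed that under partial observation a strategy can beat the Bayes risk along a sample path by guessing a hidden sign. To our knowledge, no earlier result decides for a given channel and distortion measure whether paired data suffice.

In this work we give a single-letter criterion: the observation law must identify (1). Under this condition a block version of NEIRD is strongly consistent for all ergodic sources. When it fails, every estimator and every rule for learning codes fails on some Bernoulli source. We also show that strong mixing, however slow, restores consistency for every channel.

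The positive result combines the loss estimates of universal denoising [8] with a form of Kieffer's sample converse [15]. The negative result hides a sign at each of infinitely many time scales and transmits the relations between these signs through the channel with zero error. Defeating a procedure at one scale after another is a standard strategy [12], [13]. Here it has to be carried out through a prescribed noisy channel, without changing the observation law.

## II. Problem Formulation

Let $\mathcal S$ and $\mathcal Y$ be compact metric spaces, $\mathcal X$ a standard Borel space, and $d:\mathcal S\times\mathcal Y\to[0,1]$ continuous. Write $d_y=d(\cdot,y)$. A *channel* is a family $(W_s)$ of laws on $\mathcal X$ that is continuous in $s$ in total variation. This includes every channel with finite $\mathcal S$. For a signed measure $v$ on $\mathcal S$, put $vW=\int W_s\,v(ds)$. Logarithms are natural.

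A *source* $P$ is the law of a stationary process $(S_t)_{t\in\mathbb Z}$. Given this process, the $X_t$ are independent with laws $W_{S_t}$. We write $\mathbf X=(X_t)_{t\in\mathbb Z}$. If the source is ergodic, so is the pair process. A source is *Bernoulli* if it is a stationary coding, that is, a measurable shift-commuting image, of an i.i.d. process. A *recording* is a sample $(S_t,X_t)_{t=1}^n$.

Fix a slope $\lambda>0$. A *scheme* $\kappa$ of length $k$ consists of a kernel $K$ from $\mathcal X^k$ to $\mathcal Y^k$ and a law $Q$ on $\mathcal Y^k$. Its cost is
$$c_\kappa(s,x)=\frac1k\Big[\mathrm{KL}(K_x\|Q)+\lambda\int\sum_{t=1}^k d(s_t,y_t)\,K_x(dy)\Big],$$
and $J_P(\kappa)=E\,c_\kappa(S_1^k,X_1^k)$. Every prefix code gives a scheme of no greater cost. Conversely, with common randomness a scheme can be implemented with logarithmic overhead per block [16]. The iRDF $R_P$ is described by its intercepts:
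$$F_P(\lambda)=\inf_\kappa J_P(\kappa),\qquad R_P(D)=\sup_{\lambda>0}\,[F_P(\lambda)-\lambda D]. \tag{2}$$

For a bounded function $u$, let $Q^u$ be the law proportional to $e^{-\lambda u}Q$. We repeatedly use the Gibbs identity
$$\mathrm{KL}(K\|Q)+\lambda\int u\,dK=-\log\int e^{-\lambda u}dQ+\mathrm{KL}(K\|Q^u). \tag{3}$$

For a single letter $S\sim p$, let $\bar d_p$ denote (1), and put
$$L(p,Q)=-E\log\int e^{-\lambda\bar d_p(X,y)}Q(dy),\qquad f(p)=\min_Q L(p,Q).$$
By (3), $f(p)$ is the least expected cost of a scheme of length one, so $f$ is concave. The Gibbs kernels $Q^{\bar d_p(x,\cdot)}$ have divergence at most $\lambda$, and hence cost in $[0,2\lambda]$. Therefore
$$|L(p,Q)-L(p',Q)|\le2\lambda\,\mathrm{TV}(p,p'), \tag{4}$$
and the same bound holds for $f$.

We call $(W,d)$ **identifiable** if, whenever $pW=p'W$, the difference $\bar d_p(x,y)-\bar d_{p'}(x,y)$ is constant in $y$ for $pW$-almost every $x$. Equivalently,
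$$vW=0\quad\Longrightarrow\quad (d_yv)W\text{ does not depend on }y. \tag{5}$$

A *Bayes letter* of a positive measure $\mu$ is a minimizer of $y\mapsto\int d_y\,d\mu$. We call $d$ *irredundant* if the letters that are the unique Bayes letter of some law are dense in $\mathcal Y$. For finite $\mathcal Y$, this can be arranged by deleting duplicate and dominated letters, which does not change (2).

**Theorem 1.** *Let $W$ be nonconstant and $d$ irredundant. Suppose that $\mathcal Y$ is finite or that the laws $W_s$ are mutually absolutely continuous. For any fixed $r\ge1$, the following are equivalent, where (b)–(e) are required for every $\lambda>0$.*

*(a) $(W,d)$ is identifiable.*

*(b) The estimator (6) below, which uses one recording and does not know $W$, converges almost surely to $F_P(\lambda)$ for every ergodic source.*

*(c) Some estimator based on $r$ independent recordings of length $n$ converges in probability to $F_P(\lambda)$ for every Bernoulli source.*

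*(d) Some schemes $\kappa_n$, chosen without data, satisfy $J_P(\kappa_n)\to F_P(\lambda)$ for every source.*

*(e) Some schemes $\hat\kappa_n$, learned from $r$ independent recordings of length $n$, satisfy $J_P(\hat\kappa_n)\to F_P(\lambda)$ in probability for every Bernoulli source.*

The procedures in (c)–(e) may depend on $W$. The implication from (a) to (d) is close to [8]–[10]; the new content concerns (b), (c) and (e). Constant channels must be excluded, since then $F_P(\lambda)=\lambda\min_yE\,d(S_0,y)$ is trivially estimable.

## III. Block Estimator and Consistency Analysis

This section needs neither irredundancy nor the other extra hypotheses of Theorem 1.

### A. Characterization of Reduced Distortion Measure

Fix $y_0\in\mathcal Y$ and put $\Delta(s,y)=d(s,y)-d(s,y_0)$. Under identifiability, the mean of $\Delta$ for any decision rule can be estimated without seeing the source.

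**Proposition 2.** *Let $(W,d)$ be identifiable and $\epsilon>0$. There is a finite set $\mathcal H$ of measurable functions on $\mathcal X$, bounded by some $B(\epsilon)$, such that for every kernel $\Gamma$ from $\mathcal X$ to $\mathcal Y$, some $h\in\mathcal H$ satisfies*
$$\sup_s\Big|\iint\Delta(s,y)\,\Gamma_x(dy)W_s(dx)-\int h\,dW_s\Big|\le\epsilon.$$
*If $\mathcal S$ is finite, $B$ can be chosen independently of $\epsilon$.*

*Proof.* Denote the double integral by $\psi_\Gamma(s)$. The functions $s\mapsto\int h\,dW_s$, with $h$ bounded, form a subspace $\mathcal V\subset C(\mathcal S)$ with annihilator $\{v:vW=0\}$. Each such $v$ is a multiple of some $p-p'$ with $pW=p'W$. Conditioning on $X$ and using identifiability gives $\int\psi_\Gamma\,dv=0$. By the Hahn–Banach theorem, $\psi_\Gamma$ lies in the closure of $\mathcal V$.

The $\psi_\Gamma$ are bounded by one, and they are equicontinuous by the continuity assumptions on $d$ and $W$. Choose a finite $\epsilon/2$-net among them, and approximate each member within $\epsilon/2$ from $\mathcal V$. If $\mathcal S$ is finite, then $\mathcal V$ is closed, and a linear right inverse of the map from $h$ onto $\mathcal V$ gives a uniform bound $B$. ∎

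### B. Block NEIRD Algorithm

Let $\mathcal K_1\subset\mathcal K_2\subset\cdots$ be finite sets of schemes, each scheme having a bounded divergence term. Let $M_n=|\mathcal K_n|$, and let $k_n\le n$ bound the lengths in $\mathcal K_n$. We require
$$k_n\log(nM_n)=o(n),\qquad \inf_n\min_{\kappa\in\mathcal K_n}J_P(\kappa)=F_P(\lambda)$$
for every stationary pair process and every $\lambda$. Such sets exist: enumerate slowly the schemes with positive rational probabilities on finitely many points of a countable dense subset of $\mathcal Y^k$, whose kernels are simple functions over a countable generating algebra.

The estimator is
$$\hat F_n(\lambda)=\min_{\kappa\in\mathcal K_n}\hat J_n(\kappa),\qquad \hat J_n(\kappa)=\frac1n\sum_{i=0}^{n-k}c_\kappa(S_{i+1}^{i+k},X_{i+1}^{i+k}). \tag{6}$$
To relate it to [4], let one network generate $Q$, let another compute $g(x,y)$, and take $K_x=Q^{g(x,\cdot)}$. Then
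$$k\,c_\kappa(s,x)=-\log\int e^{-\lambda g(x,y)}Q(dy)+\lambda\int\Big(\sum_td(s_t,y_t)-g(x,y)\Big)K_x(dy).$$
The first term is the NEIRD objective. The second is a regression residual, whose mean is zero when $g$ is the reduced distortion measure.

We need one deterministic inequality. For $\kappa$ of length $k$ and a phase $a\in\{0,\dots,k-1\}$, apply $\kappa$ independently to the windows in (6) with $i\equiv a\pmod k$. Output $y_0$ at the fewer than $2k$ remaining positions. Average the resulting kernels and reference laws over $a$ to obtain $K^\kappa$ and $Q^\kappa$ on $\mathcal Y^n$. Put $\bar Q_n=M_n^{-1}\sum_\kappa Q^\kappa$. Convexity of divergence and $\bar Q_n\ge Q^\kappa/M_n$ give
$$c_{(K^\kappa,\bar Q_n)}(S_1^n,X_1^n)\le\hat J_n(\kappa)+\eta_n,\qquad \eta_n=\frac{\log M_n+2\lambda k_n}{n}. \tag{7}$$

### C. Consistency Analysis

Define
$$V_t(y)=E[d(S_t,y)\mid\mathbf X],\qquad \Lambda_n(Q)=-\frac1n\log\int e^{-\lambda\sum_{t=1}^nV_t(y_t)}Q(dy).$$
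The process $(V_t)$ is a stationary coding of $\mathbf X$. Its values lie in a compact subset of $C(\mathcal Y)$, the closed convex hull of the functions $d(s,\cdot)$. By (3) and (7),
$$E[\hat J_n(\kappa)\mid\mathbf X]\ge\Lambda_n(\bar Q_n)-\eta_n\qquad(\kappa\in\mathcal K_n). \tag{8}$$

The next lemma is a Lagrangian version of the sample converse [15]. Its proof uses the Wyner–Ziv comparison with independent blocks [17] and Barron's likelihood ratio argument [18].

**Lemma 3.** *For every stationary pair process and every $Q$, $E\Lambda_n(Q)\ge F_P(\lambda)$. If the pair is ergodic, then $\liminf_n\Lambda_n(Q_n)\ge F_P(\lambda)$ almost surely for every deterministic sequence $Q_n$.*

*Proof.* Let $V_t^m=E[V_t\mid X_{t-m}^{t+m}]$. Martingale convergence and equicontinuity give $e_m=E\|V_0-V_0^m\|_\infty\to0$. On each of $N$ consecutive $n$-blocks, use the kernel $Q^u$ with $u=\sum_tV_t^m(y_t)$. Pad both ends with $m$ copies of $y_0$. This is a scheme of length $Nn+2m$, and by (3) its total expected cost is at most
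$$Nn\big(E\Lambda_n(Q)+2\lambda e_m\big)+2\lambda m.$$
Letting $N\to\infty$ and then $m\to\infty$ proves the first claim.

For the second, quantize $V_t$ to a finite-valued $\tilde V_t\in C(\mathcal Y)$ with uniform error at most $\epsilon$. Let $\pi_k$ be the mass function of $\tilde V_1^k$, and let $\bar H$ be the entropy rate of $\tilde V$. Choose a law $Q^*$ on $\mathcal Y^k$ that maximizes $E\log z(\tilde V_1^k)$, where
$$z(v)=\int e^{-\lambda\sum_t v_t(y_t)}Q^*(dy).$$
The first claim gives $-E\log z\ge k(F_P(\lambda)-\lambda\epsilon)$. Perturbing $Q^*$ towards a point mass gives
$$\sum_v\frac{\pi_k(v)}{z(v)}\,e^{-\lambda\sum_t v_t(y_t)}\le1\qquad(y\in\mathcal Y^k). \tag{9}$$

Fix a phase $a$, and let $I\subset[1,n]$ be the union of its windows. By (9), the variable
$$\frac1{\pi_{|I|}(\tilde V_I)}\prod_{i\equiv a}\frac{\pi_k(\tilde V_{i+1}^{i+k})}{z(\tilde V_{i+1}^{i+k})}\int e^{-\lambda\sum_{t\in I}\tilde V_t(y_t)}Q_n(dy)$$
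has mean at most one. Almost surely it is therefore eventually at most $n^2$. Since $V_t\ge0$, this gives
$$n\Lambda_n(Q_n)\ge\sum_{i\equiv a}\log\frac{\pi_k}{z}(\tilde V_{i+1}^{i+k})-\log\pi_{|I|}(\tilde V_I)-\lambda\epsilon n-2\log n.$$
Average over $a$ and apply the ergodic and Shannon–McMillan–Breiman theorems:
$$\liminf_n\Lambda_n(Q_n)\ge F_P(\lambda)-2\lambda\epsilon-H(\tilde V_1^k)/k+\bar H.$$
Let $k\to\infty$ and then $\epsilon\to0$. ∎

**Theorem 4.** *Let $(W,d)$ be identifiable. Then $\hat F_n(\lambda)\to F_P(\lambda)$ almost surely for every ergodic source. Moreover, there are numbers $\rho_n\to0$ and schemes $\kappa_n$, independent of $P$, such that every source satisfies*
$$F_P(\lambda)\le J_P(\kappa_n)\le E\hat F_n(\lambda)+\rho_n\le\min_{\kappa\in\mathcal K_n}J_P(\kappa)+\rho_n. \tag{10}$$
*For finite $\mathcal S$, one can take $\rho_n=O\big(\sqrt{k_n\log(2M_n)/n}\big)$.*

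*Proof.* Fix $\epsilon$, and take $\mathcal H$ and $B$ from Proposition 2. Consider a scheme, a window $x\in\mathcal X^k$ and a position $j$. With the other coordinates frozen, the $j$th marginal of $K_x$ is a kernel in $x_j$. Take the first $h\in\mathcal H$ that works for this kernel. This choice is measurable and does not depend on $x_j$.

In $\hat J_n(\kappa)$, replace each term $\int d(s_j,y_j)K_x(dy)$ by the corresponding $h(x_j)$. Call the result $G_n(\kappa)$; it depends only on $X_1^n$. Put
$$b_n=\frac1n\sum_{t=1}^nd(S_t,y_0),\qquad \Xi_n=\max_{\kappa\in\mathcal K_n}|\hat J_n(\kappa)-G_n(\kappa)-\lambda b_n|.$$

For each window, consider the average over $j$ of $\int\Delta(s_j,y_j)K_x(dy)-h(x_j)$. It is bounded by $B+1$. Given the source sequence, its mean is at most $\epsilon$ in absolute value, as follows by conditioning each term on the other observations. Given the source sequence, windows of the same phase are also independent.

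Hoeffding's lemma within each phase, followed by Jensen's inequality across phases, shows that the centered sum over windows, divided by $n$, is sub-Gaussian with variance parameter $(B+1)^2k_n/n$. Let $\zeta_n$ be the largest absolute value of these $M_n$ normalized sums. The terms $d(S_t,y_0)$ contribute $b_n$ up to a boundary error of $k_n/n$, so
$$\Xi_n\le\lambda(\epsilon+k_n/n+\zeta_n),$$
$$E\zeta_n\le(B+1)\sqrt{\frac{2k_n\log(2M_n)}n},\qquad \Pr(\zeta_n>\epsilon)\le2M_n\,e^{-\epsilon^2n/(2(B+1)^2k_n)}. \tag{11}$$
The last bound is summable and $\zeta_n\le2(B+1)$. Hence, almost surely, both $\Xi_n$ and $E[\Xi_n\mid\mathbf X]$ have limit superior at most $2\lambda\epsilon$.

Since $G_n$ is a function of $\mathbf X$, inequality (8) yields
$$\hat F_n(\lambda)\ge\Lambda_n(\bar Q_n)-\eta_n+\lambda\big(b_n-E[b_n\mid\mathbf X]\big)-\Xi_n-E[\Xi_n\mid\mathbf X].$$
Both $b_n$ and $E[b_n\mid\mathbf X]=n^{-1}\sum_t V_t(y_0)$ converge to $E\,d(S_0,y_0)$. Lemma 3 gives $\liminf\hat F_n\ge F_P-4\lambda\epsilon$, where $\epsilon$ is arbitrary. The ergodic theorem, applied to each fixed scheme, gives $\limsup\hat F_n\le F_P$.

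For (10), let $\kappa_n$ have reference law $\bar Q_n$. On input $X_1^n$, let it use the kernel $K^\kappa$ of a minimizer $\kappa$ of $G_n$. By (7), its cost is at most $\hat F_n+2\Xi_n+\eta_n$. Take expectations and apply (11), with $\epsilon=\epsilon_n\to0$ sufficiently slowly. For finite $\mathcal S$, take $\epsilon_n=1/n$. The last inequality in (10) holds because $E\hat J_n(\kappa)\le J_P(\kappa)$. ∎

Thus the downward bias of the estimator vanishes uniformly over all stationary sources, with no mixing assumption. Also, $\hat F_n$ is concave and nondecreasing in $\lambda$. Substituting it into (2) therefore gives a strongly consistent estimate of $R_P(D)$ at every $D$ above the minimum achievable distortion.

Identifiability can be replaced by an assumption on the memory. Let $\alpha(g)$ be the supremum of $|\Pr(A\cap A')-\Pr(A)\Pr(A')|$ over events determined by the pair process up to time $0$ and from time $g$ onwards, respectively.

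**Theorem 5.** *Take $M_n=o(\log n)$ and $k_n\le n^{1/4}$. For every stationary pair process with $\alpha(g)\to0$, $\hat F_n(\lambda)\to F_P(\lambda)$ in probability. No assumption on the channel is needed.*

*Proof.* Let $a_i\in[0,1]^{M_n}$ list the per-letter distortions of all schemes on the windows starting at $i+1$. Put $A_\ell=\ell^{-1}\sum_{i=0}^{\ell-1}a_i$, and let $A_\ell'$ be its shift by $\ell$. In the Euclidean norm,
$$E|A_\ell-A'_\ell|^2=4\big(E|A_\ell|^2-E|A_{2\ell}|^2\big).$$
These terms sum to at most $4M_n$ over dyadic $\ell$. Some dyadic $\ell\in[n^{1/2},n^{3/4}]$ therefore makes the left side $o(1)$. Shift $A'_\ell$ by a further $2g$, where $g=\lceil n^{1/4}\rceil$. This changes it by $o(1)$ and separates it in time from $A_\ell$ by at least $g$.

The function $e^{-|a-a'|^2}$ is a Gaussian average of $\cos\langle\omega,a\rangle\cos\langle\omega,a'\rangle+\sin\langle\omega,a\rangle\sin\langle\omega,a'\rangle$. Variables bounded by one and separated by $g$ have covariance at most $4\alpha(g)$ in absolute value. For an independent copy $\tilde A_\ell$, it follows that
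$$Ee^{-|A_\ell-\tilde A_\ell|^2}\ge1-o(1)-8\alpha(g)\to1.$$
Hence $E\|A_\ell-EA_\ell\|_\infty\le E\|A_\ell-\tilde A_\ell\|_\infty\to0$.

Up to $O(\ell/n)$, the vector of distortion terms in (6) is an average of shifts of $A_\ell$. Consequently $\max_\kappa|\hat J_n(\kappa)-E[\hat J_n(\kappa)\mid\mathbf X]|\to0$ in $L^1$. The pair is ergodic, so (8) and Lemma 3 give the lower bound. The upper bound is as in Theorem 4. ∎

## IV. Impossibility without Identifiability

### A. Characterization by the Single-Letter Problem

Call a segment of laws on $\mathcal S$ *invisible* if $pW$ is constant along it.

**Proposition 6.** *Under the hypotheses of Theorem 1, if $(W,d)$ is not identifiable, then for some $\lambda>0$ the function $f$ is not affine on some invisible segment.*

*Proof.* By (5), continuity and irredundancy, there are $v=p-p'$ with $vW=0$, and letters $y,y'$ with $(d_yv)W\ne(d_{y'}v)W$, such that $y$ and $y'$ are the unique Bayes letters of laws $\mu_0$ and $\mu_1$. Suppose that $f$ is affine on every invisible segment for every $\lambda$.

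*Finite $\mathcal Y$.* After a small perturbation we may assume $\mu_0,\mu_1\ge\eta(p+p')$ for some $\eta>0$. Put $\mu_b=(1-b)\mu_0+b\mu_1$. The derivative of the convex function $L(\mu_0,\cdot)$ at $\delta_y$ towards $\delta_z$ is $\lambda\int(d_z-d_y)\,d\mu_0+O(\lambda^2)$. We can therefore fix $\lambda$ so small that $\delta_y$ is optimal for $\mu_0$ and, likewise, $\delta_{y'}$ is optimal for $\mu_1$.

Let $Q$ be optimal for $\mu_b$, with Gibbs kernel $K$. The expected cost of $(K,Q)$ is linear in the source law, and $f$ is affine between the laws $\mu_b\pm\eta v$. So $(K,Q)$ is optimal at both endpoints. By (3), $K$ is almost everywhere the Gibbs kernel of both. Thus the difference of their reduced distortion measures is constant in $z\in\operatorname{supp}Q$. That difference is the density of $2\eta(d_zv)W$ with respect to $\mu_bW$, so $(d_zv)W$ takes a single value on $\operatorname{supp}Q$.

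Mixtures of optimal laws $Q$ are optimal, so this value depends only on $b$. As a function of $b\in[0,1]$, it takes finitely many values. Its level sets are closed, by (4) and compactness. It is therefore constant, contradicting its values at $0$ and $1$.

*Mutually absolutely continuous $W_s$.* Write $W_s(dx)=w_x(s)\,m(dx)$, with $w$ positive and jointly measurable. For a finite positive measure $\nu$, put $\Phi(\nu)=\min_z\int d_z\,d\nu$. This function is concave, homogeneous and continuous in total variation. The minimum distortion
$$\lim_{\lambda\to\infty}f(\mu)/\lambda=\int\Phi(w_x\mu)\,m(dx)$$
is affine on invisible segments.

Let $\beta=p+p'+\mu_0+\mu_1$. Take a rational $\eta>0$ and a rational simple function $g\ge\eta$ over a countable generating algebra of $\mathcal S$. The measures $g\beta\pm\eta v$ are positive and have the same output measure. By concavity of $\Phi$, the function
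$$t\mapsto\Phi(w_xg\beta+t\,w_xv),\qquad |t|\le\eta,$$
must then be affine for almost every $x$. Fix an $x$ at which this holds for all of the countably many $(g,\eta)$, the measure $w_x\beta$ is finite, and $u=w_xv$ satisfies $\int(d_y-d_{y'})\,du\ne0$.

Since $w_x>0$, measures of the form $w_xg\beta$ approximate $\mu_0$ and $\mu_1$ in total variation. The Bayes letters of the approximations converge to $y$ and $y'$. We can thus choose $\nu_0,\nu_1$ of this form, with Bayes letters $z_0,z_1$ satisfying $\int(d_{z_0}-d_{z_1})\,du\ne0$.

Put $\nu_b=(1-b)\nu_0+b\nu_1$. For some $\eta>0$ and all rational $b\in[0,1]$,
$$\Phi(\nu_b+tu)=A(b)+tB(b),\qquad|t|\le\eta,$$
where $B(b)=\int d_z\,du$ for any Bayes letter $z$ of $\nu_b$. Concavity of $\Phi$ gives
$$\eta\,|B(b+\tau)-B(b-\tau)|\le2A(b)-A(b+\tau)-A(b-\tau).$$
Take $\tau=1/(2N)$ and sum over $b=\tau,2\tau,\dots,1-\tau$. We obtain
$$\eta|B(1)-B(0)|\le A(\tau)-A(0)+A(1-\tau)-A(1).$$
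The right side tends to zero as $N\to\infty$, contradicting the choice of $z_0,z_1$. ∎

### B. Inconsistency of Every Procedure

We use the following special case of the zero-error coding theorem of Gray, Ornstein and Dobrushin [19].

*If $U$ is a finite-alphabet i.i.d. process whose entropy is below the capacity of a discrete memoryless channel, then there is a stationary coding of $U$ into channel inputs such that a stationary coding of the outputs recovers $U$ almost surely.*

**Theorem 7.** *Suppose that $W$ is nonconstant and that, at slope $\lambda$, $f$ is not affine on some invisible segment. There are $\epsilon_0>0$ and a family $\mathcal B$ of Bernoulli sources, all with the same law of $\mathbf X$, with the following property. For every $r$ and every possibly randomized estimator $\tilde F_n$ based on $r$ independent recordings of length $n$, some $P\in\mathcal B$ satisfies*
$$\limsup_n\Pr\big(|\tilde F_n-F_P(\lambda)|\ge\epsilon_0\big)\ge2^{-r-1}.$$
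*The same holds for every rule producing schemes $\hat\kappa_n$, with $J_P(\hat\kappa_n)$ in place of $\tilde F_n$.*

*Proof.* **Step 1: parameters.** The segment has an interior point in no neighborhood of which $f$ is affine. Since $f$ is concave, it is differentiable along the segment at a dense set of points. We can therefore choose a subsegment $p_\theta=p_0+\theta v$, $|\theta|\le1$, on which $f$ is not affine, with $f$ differentiable at $\theta=0$. Put
$$q=p_0W,\qquad\varphi(\theta)=\tfrac12\big(f(p_\theta)+f(p_{-\theta})\big),\qquad\gamma=\varphi(0)-\varphi(1)>0.$$
As $\varphi'(0)=0$, we can fix $\theta_0,\delta\in(0,1)$ with
$$\varphi(\theta_0)\ge\varphi(0)-\theta_0\gamma/4,\qquad(4\lambda+1)\delta\le\epsilon_0:=\theta_0\gamma/8.$$

Choose $s_0,s_1$ and a measurable set $\mathcal E$ with $W_{s_0}(\mathcal E)\ne W_{s_1}(\mathcal E)$. Consider the binary channel that on input $c$ draws $X\sim(1-\delta)q+\delta W_{s_c}$ and outputs $1\{X\in\mathcal E\}$. It has positive capacity. Let $U_t\in\{0,\pm1\}$ be i.i.d. and symmetric, with $\Pr(U_t\ne0)$ positive but so small that $H(U_0)$ is below both $\delta$ and this capacity. Fix a zero-error stationary encoding $C=C(U)$.

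**Step 2: hidden signs.** Call $t$ a *mark* if $U_t\neq0$. Its *type* is its distance from the preceding mark. Given integers $j_1<j_2<\cdots$, assign *level* $l$ to the marks of type $j_l$. The *parent* of a level-$l$ mark is the latest earlier mark of level $l+1$. This defines a forest depending only on $|U|$.

We realize the signs of $U$ as follows. Take i.i.d. uniform signs $\xi_t$, independent of $|U|$. Set $\sigma_t=\xi_t\xi_{\mathrm{parent}(t)}$ at marks having a level, and $\sigma_t=\xi_t$ elsewhere. Put $U_t=|U_t|\sigma_t$.

Given $|U|$, the $\sigma_t$ together with any single forest variable $\xi_u$ are independent uniform signs. Indeed, a nonempty finite set of forest edges has at least two leaves, so every nonempty finite product of these variables contains some $\xi_t$ exactly once. In particular, $U$ has the prescribed law for every choice of $(j_l)$.

Let $T_1(t)$ be the latest level-one mark at or before $t$, and let $T_{l+1}(t)$ be the parent of $T_l(t)$. Define
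$$Z_t^\infty=\xi_{T_1(t)},\qquad Z_t^i=\prod_{l=1}^iU_{T_l(t)}=Z_t^\infty\,\xi_{T_{i+1}(t)}. \tag{12}$$
For finite $i$, the process $Z^i$ is a stationary coding of $U$ that involves only $j_1,\dots,j_i$, and each $Z_t^i$ is uniform. In contrast, $E[Z_t^\infty\mid U]=0$.

**Step 3: sources.** For $i\le\infty$ and $\theta\in[0,1]$, let $P_{i,\theta}$ be the source whose letters are conditionally independent given $(U,Z^i)$, with laws
$$\pi_t=(1-\delta)\,p_{\theta Z_t^i}+\delta\cdot(\text{point mass at }s_{C_t}).$$
Write $P_i=P_{i,1}$ for $i\ge1$, and write $P_0$ for the common source at $\theta=0$. We generate $(S_t,X_t)$ by one fixed function of $(C_t,\theta Z_t^i,\omega_t)$, where the $\omega_t$ are fresh i.i.d. uniform variables. This couples the sources and shows that they are Bernoulli. Let $\mathcal B$ contain all $P_i$, $1\le i\le\infty$, for all sequences $(j_l)$.

Given $(U,Z^i)$, the observations are independent with laws $(1-\delta)q+\delta W_{s_{C_t}}$. So all these sources have the same law of $\mathbf X$, and $\mathbf X$ determines $U$.

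The cost of a scheme depends only on the laws of the pairs $(S_t,\mathbf X)$. Given $(U,Z^i)$, such a law depends on $Z^i$ only through $\theta Z_t^i$, and does so affinely. Hence, for every scheme,
$$J_{P_{i,\theta}}=(1-\theta)J_{P_0}+\theta J_{P_i},\qquad J_{P_\infty}=J_{P_0}. \tag{13}$$

**Step 4: their intercepts.** Let $i$ be finite. Conditionally on $U$, the pairs $(S_t,X_t)$ are independent. Under this conditional law, $I(X_1^k;Y_1^k)\ge\sum_tI(X_t;Y_t)$ and $S_t\leftrightarrow X_t\leftrightarrow Y_t$. The conditional expected cost of any scheme is thus at least $k^{-1}\sum_tf(\pi_t)$. By (4),
$$J_{P_{i,\theta}}(\kappa)\ge\varphi(\theta)-2\lambda\delta. \tag{14}$$
Taking $\theta=0$, using (13), and comparing with the optimal single-letter scheme for $p_0$, we get
$$|F_{P_\infty}(\lambda)-\varphi(0)|\le2\lambda\delta. \tag{15}$$

For an upper bound on $F_{P_i}$, let $(K^\pm,Q^\pm)$ be optimal Gibbs schemes for $p_{\pm1}$. Since $Z^i$ is a function of $\mathbf X$, so is the law $\bigotimes_{t=1}^nK^{Z_t^i}_{X_t}$. Use it in (3), with
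$$Q=\sum_z\Pr\big((Z_t^i)_{t=1}^n=z\big)\bigotimes_{t=1}^nQ^{z_t}.$$
Bounding $Q$ below by the summand with $z=(Z^i_t)_{t=1}^n$ gives
$$E\Lambda_n(Q)\le\frac1nH(Z_1^i,\dots,Z_n^i)+\varphi(1)+2\lambda\delta.$$
A stationary coding of $U$ has entropy rate at most $H(U_0)\le\delta$. Lemma 3 therefore yields
$$F_{P_i}(\lambda)\le\varphi(1)+(2\lambda+1)\delta\le\varphi(0)-7\gamma/8. \tag{16}$$

**Step 5: success on $P_i$ is failure on $P_\infty$.** Call an estimate *$i$-good* if it is at most $\varphi(0)-\gamma/2$. Call a scheme *$i$-good* if $J_{P_i}(\kappa)$ is at most that number. By (16), an output whose error under $P_i$ is below $\epsilon_0$ is $i$-good.

By (15), an $i$-good estimate has error at least $\epsilon_0$ under $P_\infty$. For an $i$-good scheme, (13) and (14) at $\theta_0$ give
$$(1-\theta_0)J_{P_\infty}(\kappa)\ge(1-\theta_0)\varphi(0)+\theta_0\gamma/4-2\lambda\delta.$$
Together with (15), this shows that
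$$J_{P_\infty}(\kappa)-F_{P_\infty}(\lambda)\ge\theta_0\gamma/4-4\lambda\delta\ge\epsilon_0.$$

**Step 6: choice of levels.** Fix the procedure. We may assume that the conclusion fails for every source $P_i\in\mathcal B$ with finite $i$, since otherwise we are done. Set $j_1=1$. Given $j_1,\dots,j_i$, choose $n_i\ge i$ such that, on $r$ recordings of length $n_i$ from $P_i$, the output is $i$-good with probability at least $3/4$.

The interval $[T_i(1),n_i]$ is almost surely finite and does not depend on $j_{i+1}$. Choose $j_{i+1}>j_i$ so large that it contains a mark of type $j_{i+1}$ with probability at most $2^{-r}/(4r)$. Continuing in this way defines $P_\infty$.

If the interval contains no such mark, then $T_{i+1}(t)$ is constant for $1\le t\le n_i$. If also $\xi_{T_{i+1}(1)}=1$, then by (12) the coupled recordings from $P_i$ and $P_\infty$ coincide. By Step 2, this sign is uniform and independent of $(U,\omega)$. Across the $r$ recordings, the signs are therefore independent of each other and of the output computed from the $P_i$ data. So the output computed from the $P_\infty$ data is $i$-good with probability at least
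$$\tfrac34\,2^{-r}-\tfrac14\,2^{-r}=2^{-r-1}.$$
This holds for every $i$, and Step 5 completes the proof. ∎

*Proof of Theorem 1.* Theorem 4 shows that (a) implies (b) and (d). Clearly (b) implies (c), and (d) implies (e). If (a) fails, Proposition 6 and Theorem 7 rule out both (c) and (e). ∎

## V. Examples

### A. Linear Measurements in Gaussian Noise

Let $\mathcal S\subset\mathbb R^m$ be compact with nonempty interior, and let $X=HS+N$ with nondegenerate Gaussian noise $N$. Let $d(s,y)$ be proportional to $\|As-y\|^2$, with $\mathcal Y$ the convex hull of $A\mathcal S$. The iRDF is estimable for all ergodic sources if and only if
$$\ker H\subseteq\ker A.$$
Under this condition, $AS$ is a function of $HS$, whose law is determined by that of $X$ through deconvolution. Otherwise, point masses at $s,s'$ with $Hs=Hs'$ and $As\ne As'$ violate identifiability. In particular, if all of $S$ is to be reproduced from fewer than $m$ measurements per letter, with $H\ne0$, no universally consistent estimator exists.

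### B. Classification

Let $\mathcal S=\mathcal Y$ be finite, with Hamming distortion. Taking total masses in (5) shows that $v(y)$ must be constant in $y$, and hence zero. So identifiability means exactly that the class-conditional laws $W_s$ are linearly independent. The binary Gaussian classification model used in [4] has this property, and its iRDF is estimable however the labels depend on each other over time. With three labels and a nonconstant binary-output channel, it is not.

### C. Size of the Failure

Let $S$ consist of two bits, let $X$ be the first, and let $Y$ guess the second under Hamming distortion. Let $p_{\pm1}$ make the first bit uniform and fix the second at its two possible values. Then $\varphi(1)=0$ and $\varphi(0)=\lambda/2$ for every $\lambda$. The differentiability in Step 1 was needed only for learned schemes, so the argument for estimators applies with any small $\delta$.

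By the first inequality in (16), each $P_i$ with finite $i$ allows distortion $2\delta$ at rate $\delta$. By (15), $P_\infty$ has distortion at least $1/2-2\delta$ at every rate. No procedure consistently distinguishes these two situations.

## VI. Conclusion

For ergodic sources observed through a memoryless channel, one single-letter condition decides whether the iRDF can be estimated, whether optimal codes can be learned, and whether universal codes exist. Under that condition, a block version of NEIRD is strongly consistent without knowing the channel. Without it, some restriction on the memory is unavoidable: strong mixing suffices, while the Bernoulli property does not.

The analysis assumes bounded continuous distortion and exact minimization in (6). For infinite $\mathcal Y$ and output laws that are not mutually absolutely continuous, Theorems 4 and 7 both remain valid, but we have not shown that one of them always applies.
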